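# Trading Width for Samples in Overparameterized Three-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does a wide network need in order to learn a narrow one? Must this number grow as fast as the running time?

Allen-Zhu, Li and Liang proved that a variant of SGD on a three-layer ReLU network learns smooth three-layer targets under every input distribution. Already for sine activations, their sample bound is exponential in the square root of the target width $p$ and superpolynomial in $1/\varepsilon$. We prove that the same learner, with the same initialization, reaches risk $\mathsf{OPT}+\varepsilon$ from $\mathsf{poly}(p)\cdot\widetilde O(1/\varepsilon^2)$ samples when trained by projected SGD. For each fixed class of analytic targets, the width and time are polynomial in $1/\varepsilon$. With a sparse initialization, the sample complexity is also polynomial in the steepness of the activations. As a consequence, ReLU targets can be learned from polynomially many samples, at exponential width.

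The proof factors the target so that rare second-layer gates compute it coarsely, and the weights behind those gates cancel the error multiplicatively.

# 1 Introduction

Wide neural networks often need less data than their size suggests. The distribution-free theory of their training accounts for only part of this. It shows that extra width does little harm, but it bounds the width and the sample size by powers of essentially the same complexity measure. That measure is exponentially large for quite simple targets. This raises the question:

*can SGD learn a three-layer target from a number of samples polynomial in its size?*

Exhaustive search learns such targets from about $1/\varepsilon^2$ samples. Known algorithms that run in time polynomial in $1/\varepsilon$ use a power of $1/\varepsilon$ that grows with the steepness of the activations. So we also ask:

*can additional width take the place of additional data?*

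## 1.1 How Many Samples Does a Three-Layer Target Require?

Allen-Zhu, Li and Liang [1] study targets $F^*=(f_1^*,\dots,f_k^*)$ on the unit sphere given by

$$f_r^*(x)=\sum_{q\in[p_1]}a^*_{r,q}\,\Phi_q\Big(\sum_{j\in[p_2]}v^*_{1,q,j}\phi_{1,j}(\langle w^*_{1,j},x\rangle)\Big)\Big(\sum_{j\in[p_2]}v^*_{2,q,j}\phi_{2,j}(\langle w^*_{2,j},x\rangle)\Big).\tag{1.1}$$

The vectors $v^*,w^*$ have unit length and $|a^*_{r,q}|\le1$. Their main result [1, Theorem 2] gives risk $(1+\gamma)\mathsf{OPT}+\varepsilon$, for any constant $\gamma>0$, from

$$\widetilde O\Big(\big(\mathfrak C_{\varepsilon'}(\Phi,\sqrt{p_2}\,\mathfrak C_{\varepsilon'}(\phi,1))\cdot\mathfrak C_{\varepsilon'}(\phi,1)\cdot\sqrt{p_2}\,p_1k^2/\varepsilon\big)^2\Big)\tag{1.2}$$

samples. Here $\varepsilon'$ is a rescaled accuracy. For $\phi(z)=\sum_ic_iz^i$ and a large constant $C^*$,
$$\mathfrak C_\varepsilon(\phi,R)=\sum_i\big(1+(\log(1/\varepsilon)/i)^{i/2}\big)(C^*R)^i|c_i|,$$
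and a maximum is taken over the activations in a layer. If all activations are sines, (1.2) is at least $\exp(\Omega(\sqrt{p_2}\log^{3/2}(1/\varepsilon)))$.

Later analyses bound the sample size by a squared neural tangent kernel norm divided by $\varepsilon^2$ [4, 8]. Agarwala et al. [3] prove product and chain rules for this norm. These cover (1.1), but again compose two power series. Explicit kernel algorithms [12, 20, 21] also rely on a kernel norm. For a single sigmoid of constant slope $\mathsf L$ they use $(1/\varepsilon)^{O(\mathsf L)}$ samples. Proposition 3.4 shows that no kernel norm yields the bounds we are after.

**Our Result.** We keep the architecture, the initialization and the agnostic distribution-free model of [1]. We train the second hidden layer by SGD, projected onto the intersection of an $\ell_1$ ball and a box. For (1.1) with sine, tanh or sigmoid activations, this reaches risk $\mathsf{OPT}+\varepsilon$ from
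$$k^3p_1^2\cdot\mathsf{poly}\big(p_2,\log(kp_1/\varepsilon)\big)/\varepsilon^2$$
samples. The width and the number of steps are $(kp_1/\varepsilon)^{\mathsf{poly}(p_2)}$.

**Our Contributions.**

- The dependence of the sample size on $p_2$ drops from exponential to polynomial, and the factor $1+\gamma$ disappears. The same theorem also recovers (1.2) for every target of [1] (Example 3.1).
- The dependence on $\varepsilon$ is optimal up to logarithms, while the time stays polynomial in $1/\varepsilon$. We know of no earlier agnostic, distribution-free algorithm with both properties, even for one sigmoid of arbitrary constant slope.
- With a sparse initialization, the sample size is polynomial in all size and steepness parameters of the target. This extends to ReLU targets, for which [1, Section 5] asks for a polynomial or subexponential sample bound. The width is exponential in that case.

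**Other Related Works.** Goel and Klivans [13] learn two nonlinear layers in polynomial time, given one known monotone output unit and labels whose conditional mean is the target. Zhang et al. [22] learn deep networks agnostically from few samples by random restarts, in time exponential in a power of $1/\varepsilon$. Diakonikolas, Kane and Manurangsi [10] combine optimal sample size with time polynomial in $1/\varepsilon$ for halfspaces of constant margin, at error $1.01\,\mathsf{OPT}+\varepsilon$. Three-layer networks are also known to beat kernels under further assumptions on the target or the inputs [2, 18].

## 1.2 Why Can Width Replace Samples?

It is classical that an $\ell_1$ bound on the weights controls generalization [6, 7]. Bach [5] discusses imposing such a bound on randomly drawn neurons. In general this takes very many neurons, and minimizing the infinite-width $\ell_1$ norm is NP-hard [9]. We show that for analytic targets, $\mathsf{poly}(1/\varepsilon)$ neurons suffice.

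- *Useful neurons are rare, but only polynomially rare.* For the likelihood ratio of a shifted Gaussian, the high moments determine the width. The first moment, which equals one, determines the $\ell_1$ norm. The shift is familiar from PAC-Bayes margin bounds [15]. (See Lemma 6.2.)
- *The gates need only be coarsely right.* We select second-layer neurons whose input tracks the inner layer of the target with a bias that does not shrink with $\varepsilon$. (See Lemma 6.3.)
- *The bias can be divided out.* After expanding the outer activation in exponentials, the bias becomes a factor in each term. The trained weights supply its reciprocal. (See Appendix B.4.)

Edelman et al. [11] earlier exhibited a trade between width and samples, using sparse initialization, for parities on the uniform cube. Our division of the proof into existence, coupling, optimization and generalization follows [1]. The new work is in the existence step.

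## 1.3 Roadmap

Section 2 fixes notation. Sections 3 and 4 give the results for the two initializations, and Section 5 discusses what remains open. Section 6 states the main lemmas. All proofs are in the appendix.

# 2 Notations

Inputs $x\in\mathbb R^d$ are always unit vectors. We write $|\cdot|$ for the Euclidean norm, also on $\mathbb C^d$. The pairing $\langle\omega,x\rangle=\sum_j\omega_jx_j$ is bilinear, and $\mathrm i=\sqrt{-1}$. Let $\sigma(z)=\max\{z,0\}$. For a random variable $X$, let $\|X\|_\nu=(\mathbb E|X|^\nu)^{1/\nu}$. The density of $\mathcal N(0,t^2)$ is $\mathsf g_t$, and $\mathsf g=\mathsf g_1$. Constants in $O(\cdot)$ are absolute.

**Function complexity.** Let $\mathcal A(H,c)$ be the set of functions that are holomorphic near the rectangle
$$\{z:|\operatorname{Re}z|\le H+c,\ |\operatorname{Im}z|\le c\}$$
and have modulus at most $1$ on it. For a complex function $f$ on the sphere and $\rho>0$, define

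$$\mathfrak B_\rho(f)=\inf\Big\{\int_{\mathbb C^d}e^{|\operatorname{Re}\omega|+\rho|\omega|}\,d|\mu|(\omega)\ :\ f(x)=\int_{\mathbb C^d}e^{\langle\omega,x\rangle}d\mu(\omega)\text{ for all unit }x\Big\}.$$

This is a weighted version of Barron's norm [6] with complex frequencies. It is nondecreasing in $\rho$, bounds $\sup|f|$, and does not increase on taking real parts. Adding and convolving measures shows that it is countably subadditive and submultiplicative. In particular,

$$\mathfrak B_\rho\Big(\sum_nc_nf^n\Big)\le\sum_n|c_n|\,\mathfrak B_\rho(f)^n.\tag{2.1}$$

**Example 2.1.** If $\phi\in\mathcal A(1,c)$ and $|w|\le1$, then $\mathfrak B_{c/2}(\phi(\langle w,\cdot\rangle))\le3(1+1/c)$. This is Lemma A.1 with $\omega=sw$.

# 3 Result for Gaussian Initialization

Let $\mathcal D$ be any distribution of pairs $(x,y)$. For each $y$, the loss $L(\cdot,y):\mathbb R^k\to\mathbb R$ is convex and $1$-Lipschitz, with $L(0,y)\in[0,1]$. The training set $\mathcal Z$ consists of $N$ independent draws from $\mathcal D$.

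**Concept class and target function $F^*(x)$.** Fix $A\ge1$ and $\Lambda\ge2$. We consider targets

$$f^*_r(x)=\sum_qa^*_{r,q}\,\Phi_q(h_q(x))\,g_q(x),\tag{3.1}$$

with finitely many real-valued factors, such that
$$\sum_q|a^*_{r,q}|\le A,\qquad\Phi_q\in\mathcal A(\Lambda,1/\Lambda),\qquad\mathfrak B_{1/\Lambda}(g_q)\le1.$$
Each theorem adds a condition on $h_q$ that implies $|h_q|\le\Lambda$. Let $\mathsf{OPT}=\mathbb E\,L(F^*(x),y)$, where $F^*$ is any such target.

**Learner network $F(x;V)$.** As in [1], the learner is
$$F(x;V)=\lambda\,a\,\sigma\big(V\sigma(Wx+b_1)+b_2\big),\qquad W\in\mathbb R^{m\times d},\quad V\in\mathbb R^{m\times m},\quad a\in\mathbb R^{k\times m},$$
with an output scale $\lambda>0$.

**Learning Process.** The entries of $W,V^{(0)},b_1,b_2$ are drawn from $\mathcal N(0,1/m)$ and those of $a$ from $\mathcal N(0,1)$, all independently. Only $V$ is trained. Gradients use $\sigma'(z)=\mathbb I[z\ge0]$ and any subgradient of $L$.

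---

**Algorithm 1** Projected SGD

**Input:** data $\mathcal Z$, the initialization, and parameters $\lambda,\eta,B,M,T$.

1. Set $V_0=V^{(0)}$.
2. For $t=0,\dots,T-1$, draw $(x,y)$ uniformly from $\mathcal Z$. Let $V_{t+1}$ be the Euclidean projection of $V_t-\eta\nabla_VL(F(x;V_t),y)$ onto
$$\Big\{V:\ \sum_{i,j}|V_{ij}-V^{(0)}_{ij}|\le\frac{B\sqrt m}{\lambda},\quad\max_{i,j}|V_{ij}-V^{(0)}_{ij}|\le\frac{M}{\lambda m^{3/2}}\Big\}.$$
3. Output $\overline V=\frac1T\sum_{t<T}V_t$.

---

The projection is a soft threshold followed by clipping, so a step takes $\mathsf{poly}(m,d,k)$ operations.

## 3.1 Main Theorem

**Theorem 1** (Gaussian initialization). *There is an absolute constant $C$ with the following property. Suppose $\mathfrak B_\rho(h_q)\le\Lambda$ for all $q$, where $\rho\in(0,1]$, and put $\Gamma=\Lambda^{1/\rho}$. Let $\varepsilon\in(0,1/2]$ and*

$$m,T\ge\Big(\frac{kA}{\varepsilon}\Big)^{\Gamma^C},\qquad N\ge\frac{k^3A^2}{\varepsilon^2}\Big(\Gamma\log\frac{kA}{\varepsilon}\Big)^C.\tag{3.2}$$

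*Then there are parameters $\lambda,\eta,B,M$, depending on neither $F^*$ nor $\mathcal D$, such that with probability at least $99/100$ Algorithm 1 satisfies*
$$\mathbb E_{(x,y)\sim\mathcal D}\,L(F(x;\overline V),y)\le\mathsf{OPT}+\varepsilon.$$

The sample bound involves neither $m$ nor $d$. The order $1/\varepsilon^2$ is necessary even for constant targets with the absolute loss, since the learner must then detect the bias of a coin.

## 3.2 Our Interpretations

**Example 3.1** (the bound of [1] is a special case). Take any target (1.1) and write $\mathfrak C=\mathfrak C_{\varepsilon'}(\phi,1)$. The inner activations are bounded by $\mathfrak C$ on the disc of radius $C^*$. Example 2.1 with $c=2$ therefore bounds $\mathfrak B_1$ of each inner sum by $5\sqrt{p_2}\,\mathfrak C$. By (2.1),
$$\mathfrak B_1(f^*_r)\le A:=\max\big\{1,\ 5p_1\sqrt{p_2}\,\mathfrak C\cdot\mathfrak C_{\varepsilon'}(\Phi,\sqrt{p_2}\,\mathfrak C)\big\}.$$
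Apply Theorem 1 with one term per output, taking $\Phi_r=1$, $h_r=0$, $g_r=f_r^*/A$, $\Lambda=2$ and $\rho=1$. This gives (1.2) up to logarithms, with $k^3$ for $k^4$, with width $\mathsf{poly}(kA/\varepsilon)$, and without the factor $1+\gamma$.

**Example 3.2** (an exponential saving). Sine, cosine, tanh and sigmoid are bounded by $2$ on the strip $|\operatorname{Im}z|\le1$. For (1.1) with these activations we may take $\rho=1/2$, $\Lambda=12\sqrt{p_2}$ and $A=24p_1\sqrt{p_2}$. Then $\Gamma=144p_2$, which gives the bounds in Section 1.1.

**Example 3.3** (deeper targets). A network of any depth with real-analytic activations is an analytic function of finitely many linear forms $\langle w_j,x\rangle$. Applying the proof of Lemma A.1 in each variable shows that its $\mathfrak B_\rho$ norm is finite for some $\rho>0$. So it too is learned from $\widetilde O(1/\varepsilon^2)$ samples in time $\mathsf{poly}(d/\varepsilon)$. Here the constants may be exponential in the size of the target.

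**Kernel norms cannot give these rates.** The following is the standard parity argument (compare [2, 14]).

**Proposition 3.4.** *For every $\mathsf L\ge4$ there is a distribution of unit vectors $x$ with the following property. For every kernel $\mathsf K$ with $\mathsf K(x,x)\le1$, there is a unit vector $w$ such that $\mathbb E|f(x)-\cos(\mathsf L\langle w,x\rangle)|\le1/2$ implies $\|f\|_{\mathsf K}^2\ge2^{\lfloor\mathsf L/4\rfloor-2}$.*

With $\mathsf L=\sqrt{p_2}$ this target has the form (1.1), with $\Phi=\cos$, $\phi_{1,j}(z)=z$ and $\phi_{2,j}=1$. So the usual sample bound $\|f\|_{\mathsf K}^2/\varepsilon^2$ is exponential in $\sqrt{p_2}$. With $\mathsf L=\Lambda\log\frac1{2\varepsilon}$, the activation $2\varepsilon\cos(\mathsf Lz)$ lies in $\mathcal A(\Lambda,1/\Lambda)$. So for a fixed large $\Lambda$, that bound is $(1/\varepsilon)^{\Omega(\Lambda)}$.

# 4 Result for Sparse Initialization

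In Theorem 1, $\Gamma$ is polynomial in the width of the target and in the steepness of its outer activation. It is exponential in the steepness $1/\rho$ of the inner activation. A sparse initialization in the style of Martens [16] removes this last exponential.

## 4.1 Learning Process

Draw each row of $V^{(0)}$ independently as
$$v=\frac1{\sqrt n}\sum_{\nu=1}^n\xi_\nu\,\mathbf e_{J_\nu}.$$
The $\xi_\nu$ are standard Gaussians and the $J_\nu$ are uniform in $[m]$, all independent, and $\mathbf e_j$ is the $j$-th basis vector. Nothing else changes. In particular, all $m^2$ entries of $V$ are trained.

## 4.2 Main Theorem

**Theorem 2** (sparse initialization). *Suppose each $h_q$ in (3.1) has the form $\sum_jv^*_j\phi_j(\langle w^*_j,x\rangle)$, with $\sum_j|v^*_j|\le\Lambda$, $|w^*_j|\le1$, and $\phi_j\in\mathcal A(1,1/\Lambda)$ real on the real axis. Then for a fan-in $n=\Lambda^{O(1)}\log(kA/\varepsilon)$, the conclusion of Theorem 1 holds with $\Gamma=\Lambda$.*

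**Example 4.1.** Let every activation in (1.1) be $\cos(\mathsf Lz)$, with $\mathsf L\ge1$. The bound (1.2) is doubly exponential in $\mathsf L$. Theorem 2 applies with $\Lambda=2\max\{\mathsf L,\sqrt{p_2}\}$ and $A=24p_1\sqrt{p_2}\,\mathsf L$. It needs $\mathsf{poly}(k,p_1,p_2,\mathsf L,\log\frac1\varepsilon)/\varepsilon^2$ samples.

**Corollary 4.2** (ReLU targets). *Suppose all activations in (1.1) are $\mathsf L$-Lipschitz and have absolute value at most $\mathsf L$ at $0$, where $\mathsf L\ge1$. With the sparse initialization, Algorithm 1 reaches risk $\mathsf{OPT}+\varepsilon$ with probability at least $99/100$ from $\mathsf{poly}(k,p_1,p_2,\mathsf L,1/\varepsilon)$ samples. The width and the number of steps are exponential in such a polynomial.*

# 5 Conclusion and Discussion

For three-layer targets, the exponential cost in earlier guarantees can be moved from the sample size to the width. For analytic activations, that width is polynomial in $1/\varepsilon$.

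The result has limits. The exponent $C$ is large, and we have not optimized it. The first layer is frozen and the network stays close to its linearization, so the gain over kernels comes from the $\ell_1$ constraint. We do not know whether SGD without a projection achieves the same rates. It is also open whether Corollary 4.2 holds for the Gaussian initialization, and whether deeper learners extend Theorem 2 to deeper targets.

# 6 Main Lemmas

The two theorems share one proof, and only Lemma 6.3 treats them separately. Put $\ell=C_0\log(kA\Gamma/\varepsilon)$ for a large absolute constant $C_0$. Call a quantity *moderate* if it is at most $\exp(\Gamma^{O(1)}\ell)$.

We rescale the weights. Let $(w_j,b_j)$ be $\sqrt m$ times the weights and bias of the $j$-th first-layer neuron, and let $b'_i$ be $\sqrt m$ times the $i$-th second-layer bias. These are standard Gaussians. Let $v_i$ be the $i$-th row of $V^{(0)}$, and $a_i\in\mathbb R^k$ the $i$-th column of $a$. Put
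$$u_j(x)=\sigma(\langle w_j,x\rangle+b_j),\qquad z_i(x)=\langle v_i,u(x)\rangle+b'_i,\qquad D_i(x)=\mathbb I[z_i(x)\ge0].$$
Note that $\mathbb E\,u_j(x)^2=1$. Let $\mathcal F$ denote the first layer $(w_j,b_j)_{j\le m}$.

Write $V=V^{(0)}+\theta/(\lambda m^{3/2})$, and from now on write $F(x;\theta)$ for the learner. The constraint set and the pseudo network are
$$\mathcal K=\Big\{\theta:\ \frac1{m^2}\sum_{i,j}|\theta_{ij}|\le B,\ \max_{i,j}|\theta_{ij}|\le M\Big\},\qquad G(x;\theta)=\frac1{m^2}\sum_{i,j}\theta_{ij}\,a_iD_i(x)u_j(x).$$
Let $L_{\mathcal D}(\theta)$ and $L_{\mathcal Z}(\theta)$ be the population and empirical risks of $G(\cdot\,;\theta)$. Both are convex.

## 6.1 Existence

**Lemma 6.1** (existence). *There are $B=kA(\Gamma\ell)^{O(1)}$ and moderate $M,m_0$ such that the following holds. For $m\ge m_0$ there is a matrix $\theta^*$, determined by the target and the initialization, with*
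$$\max_{i,j}|\theta^*_{ij}|\le M,\qquad\frac1{m^2}\sum_{i,j}\mathbb E|\theta^*_{ij}|\le\frac B{200},\qquad\sup_x\mathbb E|G(x;\theta^*)-F^*(x)|\le\frac\varepsilon{1000}.$$

It rests on one lemma for each hidden layer. The first plays the role of [1, Lemma 6.3], but separates the first moment of the coefficient from its higher moments.

**Lemma 6.2** (first layer). *Let $\rho\in(0,1]$ and $\mathfrak B_\rho(f)\le1$. For standard Gaussian $(w,b)$ there is a complex function $\kappa(w,b)$ with*
$$\|\kappa\|_1=O(\ell^{3/2}/\rho^2),\qquad\|\kappa\|_8\le e^{O(\ell/\rho^2)},\qquad\sup_x\big|\mathbb E[\kappa\,\sigma(\langle w,x\rangle+b)]-f(x)\big|=O(e^{-\ell}).$$

**Lemma 6.3** (second layer). *Let $h$ be one of the $h_q$, and let $S\ge1$. There are $Q=\Gamma^{O(1)}S$, $\rho_1\ge\Gamma^{-O(1)}$, $\tau\in[Q^{-1/2},1]$, and real random variables $Y(x)$ with the following properties. In the sparse case the fan-in is $n=\Lambda^{O(1)}S$ and depends only on $\Lambda$ and $S$.*

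*(a) For every complex $s$ with $|s|\le S$,*
$$\mathbb E\,e^{sY(x)}=e^{sh(x)+r_s(x)}\qquad\text{with}\qquad\mathfrak B_{\rho_1}(r_s)\le\frac{|s|}{16\Lambda}.$$

*(b) For every $m$ there is a function $\zeta\ge0$ of $\mathcal F$ and one row $v$ of $V^{(0)}$, with $\|\zeta\|_8\le e^Q$, such that*
$$\Big\|\,\mathbb E\big[\zeta\,\psi(\tau\langle v,u(x)\rangle)\mid\mathcal F\big]-\mathbb E\,\psi(Y(x))\Big\|_2\le\frac{e^Q}{\sqrt m}$$
*for every $x$ and every $1$-Lipschitz $\psi:\mathbb R\to\mathbb C$ with $|\psi|\le1$.*

## 6.2 Coupling Between Real and Pseudo Networks

Let $\mathsf J_\theta(x)$ be the Jacobian of $F(x;\cdot)$ at $\theta$. Thus $G(x;\theta)=\mathsf J_0(x)\theta$.

**Lemma 6.4** (coupling). *There is $\mathcal E(x)\ge0$, determined by $x$ and the initialization, such that for all $\theta,\theta'\in\mathcal K$,*
$$|F(x;\theta)-G(x;\theta)|+\big|(\mathsf J_\theta(x)-\mathsf J_0(x))(\theta-\theta')\big|\le\mathcal E(x).$$
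*Moreover, $\mathbb E\,\mathcal E(x)\le\varepsilon_c:=\lambda\sqrt k+3M^2\sqrt k/(\lambda\sqrt m)$ for every $x$.*

## 6.3 Optimization

**Lemma 6.5** (convergence). *With $\eta=M/(\lambda^2m\sqrt{kT})$, the averaged iterate $\bar\theta$ satisfies*
$$\mathbb E\big[L_{\mathcal Z}(\bar\theta)-\min_{\mathcal K}L_{\mathcal Z}\big]\le M\sqrt{k/T}+2\varepsilon_c.$$

## 6.4 Generalization

**Lemma 6.6** (generalization). *If $B\ge1$ and $M\ge e^2$, then*
$$\mathbb E\sup_{\theta,\theta'\in\mathcal K}\big[(L_{\mathcal D}-L_{\mathcal Z})(\theta)-(L_{\mathcal D}-L_{\mathcal Z})(\theta')\big]=O\Big(B\sqrt{k\log^3M/N}\Big).$$

The large number $M$ thus enters the width and the time polynomially, but enters the sample size only through its logarithm.

# Appendix: Complete Proofs

# A Technical Preliminaries

We use three elementary facts.

- **(F1)** The likelihood ratio of $\mathcal N(y,I)$ to $\mathcal N(0,I)$ has $L^8$ norm $e^{7|y|^2/2}$ under the latter.
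- **(F2)** A compactly supported $C^2$ function $\psi$ satisfies $\psi(t)=\int\psi''(y)\sigma(t-y)\,dy$.
- **(F3)** For real $U$ and complex $z$ with $|\operatorname{Im}z|\le t$, we have $|\mathsf g_t(U-z)|\le e^{1/2}\,\mathsf g_t(U-\operatorname{Re}z)$.

**Lemma A.1** (expansion in exponentials). *For $\Phi\in\mathcal A(H,c)$ there is a complex measure $\mu$ on $\mathbb C$ with*
$$\Phi(t)=\int e^{st}d\mu(s)\quad\text{for }t\in[-H,H],\qquad\int e^{H|\operatorname{Re}s|+c|s|/2}\,d|\mu|(s)\le3(1+H/c).$$

*Proof.* Start from Cauchy's formula $\Phi(t)=\frac1{2\pi\mathrm i}\oint\frac{\Phi(z)}{z-t}dz$ on the boundary of the rectangle. Let $z$ lie on the side with outward normal $\nu\in\{\pm1,\pm\mathrm i\}$. Then $\operatorname{Re}(\bar\nu(z-t))\ge c$, so
$$\frac1{z-t}=\bar\nu\int_0^\infty e^{-r\bar\nu z}\,e^{r\bar\nu t}\,dr.$$
Substituting $s=r\bar\nu$ defines $\mu$. On every side, $|e^{-sz}|=e^{-H|\operatorname{Re}s|-c|s|}$. The perimeter is $4H+8c$, so the weighted mass is at most $\frac{4H+8c}{2\pi}\cdot\frac2c\le3(1+H/c)$. ∎

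The next lemma is a Hermite computation of the kind used in [1, 3, 4].

**Lemma A.2** (exact representation). *For $\omega\in\mathbb C^d$ there is $\kappa_\omega(w,b)$ with $\|\kappa_\omega\|_4\le7e^{7|\omega|}$ and $\mathbb E[\kappa_\omega\,\sigma(\langle w,x\rangle+b)]=e^{\langle\omega,x\rangle}$ for all $x$.*

*Proof.* Define polynomials $P_n$ by $e^{t\langle\omega,w\rangle-t^2\langle\omega,\omega\rangle/2}=\sum_nt^nP_n(w)$. Multiplying by the conjugate series and taking expectations gives $\|P_n\|_2^2=|\omega|^{2n}/n!$.

Let $\Sigma(y)=\mathbb E\,\sigma(y+\sqrt2Z)$ for a standard Gaussian $Z$. It extends to an entire function with $\Sigma(0)=1/\sqrt\pi$ and $\Sigma''(y)=e^{-y^2/4}/(2\sqrt\pi)$. A Gaussian shift and analytic continuation give
$$\mathbb E\big[e^{t\langle\omega,w\rangle-t^2\langle\omega,\omega\rangle/2}\,e^{t'b-t'^2/2}\,\sigma(\langle w,x\rangle+b)\big]=\Sigma(t\langle\omega,x\rangle+t').$$
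Let $o_n=n\bmod2$ and $d_n=\Sigma^{(n+o_n)}(0)$. Comparing coefficients gives $\mathbb E[P_nb^{o_n}\sigma(\langle w,x\rangle+b)]=d_n\langle\omega,x\rangle^n/n!$.

For $n\in\{2j+1,2j+2\}$,
$$|d_n|=\frac{(2j)!}{2\sqrt\pi\,4^jj!}\ge\frac{\sqrt{(2j)!}}{4^{j+1}}\ge\frac{\sqrt{n!}}{4^{n+1}}.$$
The final bound also holds for $n=0$. Put $\kappa_\omega=\sum_nP_nb^{o_n}/d_n$. Gaussian hypercontractivity states that $\|P\|_4\le3^{\deg P/2}\|P\|_2$ for every polynomial $P$. Hence $\|\kappa_\omega\|_4\le\sum_n(4\sqrt3)^{n+1}|\omega|^n/n!\le7e^{7|\omega|}$, and we may sum the expectations term by term. ∎

# B Existential Results

## B.1 Lemma 6.2: First Layer

Take a measure $\mu$ representing $f$ with weighted mass at most $2$. Discard the frequencies with $|\omega|>\ell/\rho$. This changes $f$ by at most $2e^{-\ell}$.

**From exponentials to random waves.** For $\omega=\alpha+\mathrm i\beta$ with $\alpha,\beta$ real, put
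$$\delta^2=1+|\alpha|+\rho|\omega|,\qquad K_\omega(w)=\exp\Big(\frac{\delta^2}2+\frac{\langle\omega,\omega\rangle}{2\delta^2}-\frac{\mathrm i\langle\omega,w\rangle}\delta\Big).$$
Since $|x|=1$, the Gaussian integral behind random Fourier features [19] gives
$$\mathbb E\big[K_\omega(w)e^{\mathrm i\delta\langle w,x\rangle}\big]=e^{\langle\omega,x\rangle}.\tag{B.1}$$
The modulus $|K_\omega|$ is $Z_\omega$ times the likelihood ratio of $\mathcal N(\beta/\delta,I)$ to $\mathcal N(0,I)$, where
$$Z_\omega=\exp\Big(\frac{\delta^2}2+\frac{|\alpha|^2}{2\delta^2}\Big)\le e^{1/2+|\alpha|+\rho|\omega|/2}.$$
Therefore $\int Z_\omega\,d|\mu|=O(1)$. Also $|\beta|^2/\delta^2\le|\omega|/\rho\le\ell/\rho^2$, and $1\le\delta^2=O(\ell/\rho)$.

**From waves to ReLUs.** Let $R=3\sqrt\ell/\rho$. Take a smooth cutoff with values in $[0,1]$ that equals $1$ on $[-R,R]$, vanishes outside $[-R-1,R+1]$, and has first two derivatives $O(1)$. Let $\psi_\omega(t)$ be $e^{\mathrm i\delta t}$ times this cutoff. Then $|\psi''_\omega|=O(\ell/\rho)$. Define
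$$\kappa(w,b)=\int K_\omega(w)\,\frac{\psi_\omega''(-b)}{\mathsf g(b)}\,d\mu(\omega).$$
By (F2), $\mathbb E[\kappa\,\sigma(\langle w,x\rangle+b)]=\int\mathbb E[K_\omega\psi_\omega(\langle w,x\rangle)]\,d\mu$.

Under $\mathcal N(\beta/\delta,I)$, the variable $\langle w,x\rangle$ has variance $1$ and mean at most $\sqrt\ell/\rho$ in absolute value. So the cutoff changes (B.1) by at most $2Z_\omega e^{-2\ell}$. This proves the error bound.

Integrating the modulus gives $\|\kappa\|_1=O(R\ell/\rho)$. Finally, Minkowski's inequality, (F1) and $1/\mathsf g(R+1)=e^{O(\ell/\rho^2)}$ give the bound on $\|\kappa\|_8$. ∎

## B.2 Lemma 6.3: Gaussian Initialization

Represent $h$ by a measure of weighted mass at most $2\Lambda$. Let $\Omega=\frac2\rho\log(64\Lambda^2)$, and let $h_0$ be the real part of the integral over $|\omega|\le\Omega$. With $\rho_1=\rho/2\ge1/(2\Gamma)$,
$$\mathfrak B_{\rho_1}(h-h_0)\le2\Lambda e^{-\rho\Omega/2}=\frac1{32\Lambda}.$$
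Integrating Lemma A.2 gives a real function $\kappa$ with
$$\mathbb E[\kappa\,\sigma(\langle w,x\rangle+b)]=h_0(x),\qquad\|\kappa\|_4\le R:=14\Lambda e^{7\Omega}=\Gamma^{O(1)}.$$

**(a)** Let $\tau^2=1/(16\Lambda S)$ and $Y(x)\sim\mathcal N(h_0(x),\tau^2)$. Then $r_s=s(h_0-h)+s^2\tau^2/2$. Each summand has $\mathfrak B_{\rho_1}$ norm at most $|s|/(32\Lambda)$.

**(b)** Write $\kappa_j=\kappa(w_j,b_j)$. By Chebyshev's inequality, the event $\frac1m\sum_j\kappa_j^2\le2R^2$ fails with probability at most $1/m$. When it fails, set $\zeta=0$. Otherwise let $\zeta$ be the likelihood ratio, at $v$, of $\mathcal N(\hat v,I/m)$ to $\mathcal N(0,I/m)$, where $\hat v_j=\kappa_j/(\tau m)$. On this event $m|\hat v|^2\le2R^2/\tau^2$, so (F1) gives $\|\zeta\|_8\le e^{7R^2/\tau^2}$.

Under the shifted law, $\tau\langle v,u\rangle$ is Gaussian with mean $\frac1m\sum_j\kappa_ju_j$ and variance $\tau^2|u|^2/m$. So on the event, the difference in (b) is at most
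$$\Big|\frac1m\sum_j\kappa_ju_j(x)-h_0(x)\Big|+\Big|\frac{|u(x)|^2}m-1\Big|.$$
Off the event it is at most $1$. The two displayed terms are deviations of i.i.d. averages from their means. The total $L^2$ norm is therefore $O(R/\sqrt m)$. A large constant times $R^2/\tau^2$ serves as $Q$. ∎

## B.3 Lemma 6.3: Sparse Initialization

After absorbing signs and adding a zero activation, we may write $h=\Lambda\,\mathbb E_j\,\phi_j(\langle w_j^*,x\rangle)$ for a random index $j$. For a large absolute constant $C_1$, set
$$t=\frac1{C_1\Lambda^4},\qquad n=\lceil C_1^2\Lambda^{11}S\rceil,\qquad\tau=\frac t{\sqrt n},\qquad\rho_1=\frac t2.$$

Multiply $\phi_j$ by a smooth cutoff to obtain $\bar\phi_j$, equal to $\phi_j$ for $|y|\le1+\frac1{4\Lambda}$ and zero for $|y|\ge1+\frac1{2\Lambda}$. By Cauchy's estimates this can be done with $|\bar\phi_j''|=O(\Lambda^2)$. Put $\mu_j=4\Lambda\bar\phi''_j$, and let $\mu_0=O(\Lambda^3)$ be an upper bound for $1$ and all $|\mu_j|$.

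**A tilted law for one incoming edge.** Draw $j$, and independently draw $y$ uniformly from $[-2,2]$. Given these, set $b=-y/t$ and independently draw
$$w\sim\mathcal N(w_j^*/t,I),\qquad\xi\sim\mathcal N(\mu_j(y),1).$$
Let $\varpi(\xi,w,b)$ be the density of this law relative to the standard Gaussian. For fixed $j$, the factor coming from $b$ is $O(e^{2/t^2})$. Applying (F1) to the other two factors gives $\|\varpi\|_8\le e^{O(t^{-2}+\mu_0^2)}=e^{\Lambda^{O(1)}}$.

Under the tilted law, put
$$X(x)=t\,\xi\,\sigma(\langle w,x\rangle+b)=\xi\,\sigma(U-y),$$
where $U=t\langle w,x\rangle$ has law $\mathcal N(\langle w_j^*,x\rangle,t^2)$ given $j$. Let $Y(x)$ be the average of $n$ independent copies of $X(x)$.

**(a)** Let $\vartheta=s/n$, so that $|\vartheta|\le C_1^{-2}\Lambda^{-11}\le1/\mu_0$. Integrating out $\xi$ gives
$$\chi(x):=\mathbb E\,e^{\vartheta X(x)}=\mathbb E_j\,\chi_j(\langle w_j^*,x\rangle),$$
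where
$$\chi_j(z)=\int\mathsf g_t(U-z)\;\mathbb E_y\exp\Big(\vartheta\mu_j(y)\sigma(U-y)+\frac{\vartheta^2}2\sigma(U-y)^2\Big)\,dU.$$
Since $|\vartheta|\le1$ and $t\le1/2$, the function $\chi_j$ is entire. We estimate it on the rectangle $|\operatorname{Re}z|\le1+t$, $|\operatorname{Im}z|\le t$.

Abbreviate $\sigma=\sigma(U-y)$, which is at most $|U|+2$. The exponential differs from $1+\vartheta\mu_j(y)\sigma$ by
$$O\big(|\vartheta|^2\mu_0^2(1+\sigma)^4e^{\sigma+\sigma^2/2}\big).$$
By (F3) and $t\le1/2$, this remainder contributes $O(|\vartheta|^2\Lambda^6)$ to $\chi_j(z)$. By (F2), the linear term contributes $\vartheta\Lambda\int\mathsf g_t(U-z)\bar\phi_j(U)\,dU$.

Let $P$ be the affine Taylor polynomial of $\phi_j$ at $\operatorname{Re}z$. For all real $U$, we have $\bar\phi_j(U)=P(U)+O(\Lambda^2|U-\operatorname{Re}z|^2)$. Also $\int\mathsf g_t(U-z)P(U)\,dU=P(z)$, and $P(z)=\phi_j(z)+O(\Lambda^2t^2)$ by Cauchy's estimates. Using (F3) again, on the whole rectangle,
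$$\chi_j(z)=1+\vartheta\Lambda\phi_j(z)+O\big(|\vartheta|\Lambda^3t^2+|\vartheta|^2\Lambda^6\big).$$

The error term is holomorphic. Apply Example 2.1 to it with $c=t$, and average over $j$:
$$\mathfrak B_{\rho_1}(\chi-1-\vartheta h)=O\Big(|\vartheta|\Lambda^3t+\frac{|\vartheta|^2\Lambda^6}t\Big)=O\Big(\frac{|\vartheta|}{C_1\Lambda}\Big).$$
Example 2.1 also gives $\mathfrak B_{\rho_1}(h)=O(\Lambda^2)$. Hence $\mathfrak B_{\rho_1}(\chi-1)=O(|\vartheta|\Lambda^2)\le1/2$.

Define $\log\chi$ by its power series about $1$. By (2.1), it differs from $\chi-1$ by $O(|\vartheta|^2\Lambda^4)$ in $\mathfrak B_{\rho_1}$. For large $C_1$ we conclude that $\mathfrak B_{\rho_1}(\log\chi-\vartheta h)\le|\vartheta|/(16\Lambda)$. Since $\mathbb E\,e^{sY}=\chi^n$, part (a) holds with $r_s=n(\log\chi-\vartheta h)$.

**(b)** Set
$$\zeta=\mathbb I[J_1,\dots,J_n\text{ are distinct}]\,\prod_{\nu=1}^n\varpi(\xi_\nu,w_{J_\nu},b_{J_\nu}).$$
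Conditionally on the indices, its $L^8$ norm is at most $\|\varpi\|_8^n$.

Let $Z=\zeta\,\psi(\tau\langle v,u(x)\rangle)-\mathbb E\,\psi(Y(x))$, and let $Z'$ be the same quantity for a second row. The rows are independent given $\mathcal F$, so $\|\mathbb E[Z\mid\mathcal F]\|_2^2=\mathbb E[Z\overline{Z'}]$.

Now condition on the $2n$ indices instead. If they are distinct, then $Z$ and $Z'$ are independent. They have mean zero, because $\tau\langle v,u\rangle=\frac1n\sum_\nu t\,\xi_\nu u_{J_\nu}$ and $\zeta$ converts each summand into a copy of $X(x)$. A repeated index has probability at most $2n^2/m$. Using Cauchy–Schwarz in that case,
$$\|\mathbb E[Z\mid\mathcal F]\|_2^2\le\frac{2n^2}m\big(1+\|\varpi\|_8^n\big)^2.$$
Both $n\log\|\varpi\|_8$ and $\tau^{-2}$ are at most $\Lambda^{O(1)}S$, so a suitable $Q$ exists. ∎

## B.4 Lemma 6.1: Existence

Let $S_0=2\Lambda\ell$, and apply Lemma 6.3 with $S=20\Lambda\ell$. Then $e^Q$ is moderate. The implied constants below do not depend on $C_0$.

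**Step 1: Factoring the target.** Consider one term $\Phi(h)g$. Apply Lemma A.1 with $H=\Lambda$ and $c=1/\Lambda$. The weighted mass is at most $4\Lambda^2$, so discarding $|s|>S_0$ costs at most $4\Lambda^2e^{-\ell}$. By uniform continuity, the remaining integral can be approximated arbitrarily well by a finite sum. We obtain
$$\Phi(h)=\sum_s\beta_s\exp\Big(sh-\Lambda|\operatorname{Re}s|-\frac{|s|}{2\Lambda}\Big)+O(\Lambda^2e^{-\ell}),\qquad\sum_s|\beta_s|\le4\Lambda^2,\qquad|s|\le S_0.$$
By Lemma 6.3(a), the exponential indexed by $s$, multiplied by $g$, equals exactly
$$\mathbb E\Big[\exp\Big(sY-\Lambda|\operatorname{Re}s|-\frac{|s|}{4\Lambda}\Big)\Big]\cdot f_s,\qquad\text{where }f_s=e^{-|s|/(4\Lambda)}e^{-r_s}g.\tag{B.2}$$
By (2.1), $\mathfrak B_{\rho_2}(f_s)\le1$ for $\rho_2=\min\{\rho_1,1/\Lambda\}\ge\Gamma^{-O(1)}$.

Take the piecewise linear cutoff that equals $1$ for $|y|\le\Lambda+\frac1{8\Lambda}$ and vanishes for $|y|\ge\Lambda+\frac1{4\Lambda}$. Let $\psi_s(y)$ be $\exp(sy-\Lambda|\operatorname{Re}s|-|s|/(4\Lambda))$ times this cutoff. Then $|\psi_s|\le1$, and $|\psi_s'|\le10\Lambda\ell$ almost everywhere.

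Put $\widehat Y=|Y|-\Lambda$. Lemma 6.3(a) at $s=\pm S$, together with $|h|\le\Lambda$, gives $\mathbb E\,e^{S\widehat Y}\le2e^{S/(16\Lambda)}$. So replacing the expectation in (B.2) by $\mathbb E\,\psi_s(Y)$ costs at most
$$\mathbb E\Big[e^{S_0\widehat Y}\,\mathbb I\big[\widehat Y>\tfrac1{8\Lambda}\big]\Big]\le2\exp\Big(-\frac{S-S_0}{8\Lambda}+\frac S{16\Lambda}\Big)=2e^{-\ell}.$$

Do this for every $q$, and index the pairs $(q,s)$ by $\iota$. Uniformly in $x$,
$$f_r^*(x)=\sum_\iota\beta_{r,\iota}\;\mathbb E\,\psi_\iota(Y_\iota(x))\cdot f_\iota(x)+O(A\Lambda^2e^{-\ell}),\qquad\sum_\iota|\beta_{r,\iota}|\le4A\Lambda^2.\tag{B.3}$$

**Step 2: One layer for each factor.** Fix $\iota$ and drop it from the notation. Let $\kappa$ come from Lemma 6.2 applied to $f$ and $\rho_2$, and put $\kappa_j=\kappa(w_j,b_j)$. Then $\|\kappa\|_1\le(\Gamma\ell)^{O(1)}$, and $\|\kappa\|_8$ is moderate.

Let $\zeta_i$ be the weight from Lemma 6.3(b) for row $i$, and put
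$$\gamma_i=\zeta_i\,\frac{\tau\,\psi'(-\tau b'_i)}{\mathsf g(b'_i)}.$$
Integrating over $b_i'$ gives
$$\mathbb E[\gamma_iD_i(x)\mid\mathcal F]=\mathbb E\big[\zeta_i\psi(\tau\langle v_i,u(x)\rangle)\mid\mathcal F\big],\qquad\mathbb E\big[|\gamma_i|\mid\mathcal F\big]\le O(\Lambda^2\ell)\,\mathbb E[\zeta_i\mid\mathcal F].\tag{B.4}$$
Whenever $\gamma_i\ne0$, we have $|b_i'|^2\le Q(\Lambda+1)^2$. Hence $\|\gamma_i\|_8$ is moderate.

The second-layer neurons are i.i.d. given $\mathcal F$, and $a$ is independent of everything else. Combine the variance bound for an average with (B.4) and Lemma 6.3(b), the latter applied to $\psi/(10\Lambda\ell)$. For $m$ above a moderate threshold $m_0$, all $r,r'\in[k]$ and all $x$,
$$\Big\|\frac1m\sum_ia_{r',i}a_{r,i}\gamma_iD_i(x)-\mathbb I[r=r']\,\mathbb E\,\psi(Y(x))\Big\|_2\le e^{-\ell}.\tag{B.5}$$
In the same way, Lemma 6.2 gives
$$\Big\|\frac1m\sum_j\kappa_ju_j(x)-f(x)\Big\|_2=O(e^{-\ell}).\tag{B.6}$$
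Finally, $\kappa_j$ is determined by $\mathcal F$. So (B.4) and Lemma 6.3(b) for the constant function $1$ give, after enlarging $m_0$,
$$\mathbb E|\gamma_i\kappa_j|\le O(\Lambda^2\ell)\Big(\|\kappa\|_1+\|\kappa\|_2\frac{e^Q}{\sqrt m}\Big)\le(\Gamma\ell)^{O(1)}.\tag{B.7}$$

**Step 3: The weight matrix.** Define
$$\theta^\circ_{ij}=\operatorname{Re}\sum_{r,\iota}\beta_{r,\iota}\,a_{r,i}\,\gamma_{\iota,i}\,\kappa_{\iota,j}.$$
The $r'$-th coordinate of $G(x;\theta^\circ)$ is the real part of a sum over $(r,\iota)$. Each term is $\beta_{r,\iota}$ times the product of the averages in (B.5) and (B.6).

The two quantities that these averages approximate have modulus at most $1$. By Cauchy–Schwarz, each product therefore has $L^1$ error $O(e^{-\ell})$. With (B.3), and $C_0$ large,
$$\mathbb E|G(x;\theta^\circ)-F^*(x)|=O(k^2A\Lambda^2e^{-\ell})\le\varepsilon/2000.$$

By (B.7), $\mathbb E|\theta^\circ_{ij}|\le kA(\Gamma\ell)^{O(1)}$. Let $B$ be $200$ times this bound. By Hölder's inequality, $\|\theta_{ij}^\circ\|_4$ is moderate.

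Put $\theta^*_{ij}=\theta^\circ_{ij}\,\mathbb I[|\theta^\circ_{ij}|\le M]$. Since $|\theta^\circ_{ij}-\theta^*_{ij}|\le|\theta^\circ_{ij}|^2/M$ and $\mathbb E[|a_i|^2u_j^2]=k$,
$$\mathbb E|G(x;\theta^\circ)-G(x;\theta^*)|\le\frac{\sqrt k}M\max_{i,j}\|\theta^\circ_{ij}\|_4^2.$$
A moderate $M\ge e^2$ makes this at most $\varepsilon/2000$. ∎

# C Training and Final Theorems

## C.1 Lemma 6.4: Coupling

Let $\bar u=\frac1m\sum_ju_j(x)$. In the rescaled coordinates,
$$F(x;\theta)=\frac\lambda{\sqrt m}\sum_ia_i\,\sigma(z_i+\Delta_i),\qquad\Delta_i=\frac{\sum_j\theta_{ij}u_j}{\lambda m^{3/2}}.$$
For $\theta\in\mathcal K$, we have $|\Delta_i|\le\Delta:=M\bar u/(\lambda\sqrt m)$. The gate of neuron $i$ can change only if $|z_i|\le\Delta$. In that case $|\sigma(z_i+\Delta_i)-\sigma(z_i)-D_i\Delta_i|\le\Delta$, and otherwise this difference is zero. Put
$$\mathcal E_1=\frac{M\bar u}m\sum_i|a_i|\,\mathbb I[|z_i|\le\Delta].$$
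Then $|F(x;\theta)-F(x;0)-G(x;\theta)|\le\mathcal E_1$ and $|(\mathsf J_\theta-\mathsf J_0)(\theta-\theta')|\le2\mathcal E_1$. So we may take $\mathcal E=|F(x;0)|+3\mathcal E_1$.

Given everything except $b_i'$, the event $|z_i|\le\Delta$ has probability at most $\Delta$. Since $\mathbb E\,\bar u^2\le1$, this gives $\mathbb E\,\mathcal E_1\le M^2\sqrt k/(\lambda\sqrt m)$. Under either initialization, $z_i$ is symmetric with variance $2$. Hence $\mathbb E|F(x;0)|^2=\lambda^2k$. ∎

## C.2 Lemma 6.5: Convergence

Give matrices the inner product $\langle\theta,\theta'\rangle_*=m^{-2}\sum_{i,j}\theta_{ij}\theta'_{ij}$, with norm $|\cdot|_*$. Let $(x_t,y_t)$ be the example drawn at step $t$. Let $\partial_t$ be the subgradient of $L(\cdot,y_t)$ used at $F(x_t;\theta_t)$, so that $|\partial_t|\le1$.

The algorithm projects $\theta_t-\tilde\eta\nabla_t$ onto $\mathcal K$, where
$$\tilde\eta=\lambda^2m\eta=\frac M{\sqrt{kT}},\qquad(\nabla_t)_{ij}=\langle\partial_t,a_i\rangle\,\mathbb I[z_i+\Delta_i\ge0]\,u_j(x_t).$$
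Thus $\langle\nabla_t,\theta\rangle_*=\langle\partial_t,\mathsf J_{\theta_t}(x_t)\theta\rangle$. Since $x_t$ is independent of the initialization, $\mathbb E|\nabla_t|_*^2\le k$ and $\mathbb E\,\mathcal E(x_t)\le\varepsilon_c$.

Let $\hat\theta$ minimize $L_{\mathcal Z}$ on $\mathcal K$. The Lipschitz property and convexity of $L$, with Lemma 6.4, give
$$\begin{aligned}L(G(x_t;\theta_t),y_t)-L(G(x_t;\hat\theta),y_t)&\le\mathcal E(x_t)+\langle\partial_t,F(x_t;\theta_t)-G(x_t;\hat\theta)\rangle\\&\le2\mathcal E(x_t)+\langle\nabla_t,\theta_t-\hat\theta\rangle_*.\end{aligned}$$
Projection does not increase the distance to $\hat\theta$, so
$$\langle\nabla_t,\theta_t-\hat\theta\rangle_*\le\frac{|\theta_t-\hat\theta|_*^2-|\theta_{t+1}-\hat\theta|_*^2}{2\tilde\eta}+\frac{\tilde\eta}2|\nabla_t|_*^2.$$
Average over $t$ and take expectations, using $\theta_0=0$ and $|\hat\theta|_*\le M$. Convexity of $L_{\mathcal Z}$ then gives the claim for $\bar\theta$. ∎

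## C.3 Lemma 6.6: Generalization

Write $\mathcal Z=\{(x_l,y_l)\}_{l\le N}$. We use Maurer's vector contraction inequality [17]. For $1$-Lipschitz functions $L_l:\mathbb R^k\to\mathbb R$ and any class of $\mathbb R^k$-valued functions $G$, it states that
$$\mathbb E\sup_G\sum_l\epsilon_lL_l(G(x_l))\le\sqrt2\,\mathbb E\sup_G\sum_l\langle\boldsymbol\epsilon_l,G(x_l)\rangle,$$
where $\epsilon_l\in\{\pm1\}$ and $\boldsymbol\epsilon_l\in\{\pm1\}^k$ are independent and uniform. After symmetrization, it bounds the quantity in the lemma by
$$4\sqrt2\;\mathbb E\sup_{\theta\in\mathcal K}\langle\theta,Z\rangle_*,\qquad Z_{ij}=\frac1N\sum_l\langle\boldsymbol\epsilon_l,a_i\rangle D_i(x_l)u_j(x_l).$$

Let $\nu=\log M\ge2$. For $\theta\in\mathcal K$, Hölder's inequality gives
$$\langle\theta,Z\rangle_*\le B^{1-1/\nu}M^{1/\nu}\Big(\frac1{m^2}\sum_{i,j}|Z_{ij}|^\nu\Big)^{1/\nu},$$
and the prefactor is at most $eB$. By Khintchine's and Minkowski's inequalities,
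$$\|Z_{ij}\|_\nu\le\sqrt{\nu/N}\cdot\big\||a_i|\big\|_\nu\cdot\sup_x\|u_j(x)\|_\nu=O\big(\sqrt{k\nu^3/N}\big).$$
Jensen's inequality completes the proof. ∎

## C.4 Theorems 1 and 2

Take $B,M,\theta^*$ from Lemma 6.1. Let $\lambda=\varepsilon/(10^4\sqrt k)$, and take $\eta$ from Lemma 6.5. By Markov's inequality, $\theta^*\in\mathcal K$ with probability at least $199/200$. On this event, the excess risk of $F(\cdot\,;\bar\theta)$ over $\mathsf{OPT}$ is at most
$$\begin{aligned}\Xi={}&\mathbb E_x\,\mathcal E(x)+\big[L_{\mathcal Z}(\bar\theta)-\min_{\mathcal K}L_{\mathcal Z}\big]+\mathbb E_x|G(x;\theta^*)-F^*(x)|\\&+\sup_{\theta,\theta'\in\mathcal K}\big[(L_{\mathcal D}-L_{\mathcal Z})(\theta)-(L_{\mathcal D}-L_{\mathcal Z})(\theta')\big].\end{aligned}$$
All four terms are nonnegative. By Lemmas 6.1, 6.4, 6.5 and 6.6,
$$\mathbb E\,\Xi\le3\varepsilon_c+M\sqrt{k/T}+\frac\varepsilon{1000}+O\Big(B\sqrt{k\log^3M/N}\Big).$$
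This is at most $\varepsilon/200$ once $m$ and $T$ exceed a moderate threshold and $N$ exceeds a constant times $kB^2\log^3M/\varepsilon^2$.

Recall that $B=kA(\Gamma\ell)^{O(1)}$, $\log M\le\Gamma^{O(1)}\ell$ and $\ell=O(\Gamma\log(kA/\varepsilon))$. So (3.2) implies both conditions when $C$ is large. Markov's inequality gives $\Xi\le\varepsilon$ with probability at least $199/200$, and a union bound finishes the proof. ∎

## C.5 Corollary 4.2 and Proposition 3.4

*Proof of Corollary 4.2.* The inner activations are evaluated on $[-1,1]$, and the outer ones on $[-2\mathsf L\sqrt{p_2},2\mathsf L\sqrt{p_2}]$. Extend each activation from its interval continuously by constants, and convolve it with $\mathsf g_c$. This moves it by at most $\mathsf Lc$, and increases neither its supremum nor its Lipschitz constant.

The target therefore moves uniformly by at most $c\cdot\mathsf{poly}(k,p_1,p_2,\mathsf L)$. Choose an inverse polynomial $c\le1$ that makes this at most $\varepsilon/2$.

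By (F3), each new activation is entire and bounded by $\mathsf{poly}(p_2,\mathsf L)$ on $|\operatorname{Im}z|\le c$. After normalizing and using Example 2.1, the new target satisfies Theorem 2 with $A,\Lambda\le\mathsf{poly}(k,p_1,p_2,\mathsf L,1/\varepsilon)$. Apply that theorem with accuracy $\varepsilon/2$. ∎

*Proof of Proposition 3.4.* Let $n=\lfloor\mathsf L/4\rfloor$ and $x=\big(\frac{\sqrt3}{2\sqrt n}\xi,\,0,\,\frac12\big)$, with $\xi$ uniform in $\{\pm1\}^n$.

For $I\subseteq[n]$, define $w$ as follows. Its coordinates in $I$ equal $\pi\sqrt n/(\sqrt3\,\mathsf L)$, those in $[n]\setminus I$ are zero, and the last equals $-\pi|I|/\mathsf L$. Their squares sum to at most $\pi^2/12<1$, so coordinate $n+1$ can be chosen to make $|w|=1$. Then $\cos(\mathsf L\langle w,x\rangle)=\xi_I:=\prod_{i\in I}\xi_i$.

The $2^n$ parities $\xi_I$ are orthonormal. Bessel's inequality gives
$$\sum_I\big\|\mathbb E[\xi_I\,\mathsf K(x,\cdot)]\big\|_{\mathsf K}^2\le\mathbb E\,\mathsf K(x,x)\le1,$$
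so some term is at most $2^{-n}$. For that $I$, the condition $\mathbb E|f-\xi_I|\le1/2$ implies $1/2\le\mathbb E[f\xi_I]\le2^{-n/2}\|f\|_{\mathsf K}$. ∎
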